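# KOHLBERG'S THEOREM FOR MIXED-INTEGER MAPS AND PERIODICITY OF STABLE PRESBURGER DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Kohlberg's theorem on invariant half-lines to maps defined by linear inequalities with rational coefficients in real and integer variables. If such a self-map of $\mathbb R^n$ is nonexpansive in some norm, its growth rate exists, is rational and computable, and is characterized by Kohlberg's equation restricted to an arithmetic progression. For such a self-map $f$ of a subset of $\mathbb Z^n$, a uniform Lipschitz bound on the iterates forces every orbit to have ultimately periodic increments. When $f(x)-x$ is bounded, it suffices that the large-scale modulus of continuity of the iterates be $o(\sqrt\varepsilon)$, and this threshold is sharp. As an application, finite perfect-information stochastic games with rational data and integer rounding have optimal stationary strategies for the mean payoff, and their threshold problem is in NP ∩ coNP.

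**LE THÉORÈME DE KOHLBERG EN VARIABLES MIXTES ET LA PÉRIODICITÉ DES DYNAMIQUES DE PRESBURGER STABLES**

**Résumé.** Nous étendons le théorème de Kohlberg aux applications définies par des inégalités linéaires à coefficients rationnels, en variables réelles et entières. Sur $\mathbb Z^n$, si les itérées d'une telle application sont uniformément lipschitziennes, les accroissements de toute orbite sont ultimement périodiques.

## Version abrégée en français

Appelons *mixte* une application dont le graphe se définit au premier ordre par des inégalités linéaires rationnelles et des conditions d'intégrité. Disons qu'elle est *stable* si $\|f^k(x)-f^k(y)\|\le K(1+\|x-y\|)$, où $K$ ne dépend pas de $k,x,y$. Les orbites d'une application mixte stable restent à distance bornée d'un mouvement uniforme (Théorème 1). Si son domaine est inclus dans $\mathbb Z^n$, leurs accroissements sont ultimement périodiques (Théorème 2). Si une application mixte de $\mathbb R^n$ dans lui-même est 1-lipschitzienne pour une norme, l'équation $f(v+t\eta)=v+(t+1)\eta$ admet une solution rationnelle le long d'une progression arithmétique, et $\eta$ est nécessairement le taux de croissance (Théorème 3). L'argument central compare une limite fluide à ses images par homothétie.

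## 1. Introduction

Call a subset of $\mathbb R^m$ *mixed-integer* if it is obtained, by finitely many Boolean operations and projections, from linear inequalities with rational coefficients and conditions $x_i\in\mathbb Z$. A map is mixed-integer if its graph is. This class contains the polyhedral (piecewise affine) maps with rational data, and everything built from them with the floor function. The mixed-integer subsets of $\mathbb Z^m$ are the *Presburger* sets.

By a theorem of Kohlberg [14], a polyhedral self-map $f$ of $\mathbb R^n$ which is nonexpansive in some norm has an invariant half-line: $f(v+t\eta)=v+(t+1)\eta$ for all large $t$. Hence the growth rate $\chi(f):=\lim_k f^k(x)/k$ exists and equals $\eta$. Cochet-Terrasson and Gaubert [6] compute such a half-line by policy iteration, and thereby solve perfect-information stochastic games with mean payoff without irreducibility assumptions.

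Here we determine what becomes of this theory when integer variables are allowed. Invariant half-lines may then fail to exist. We prove that a nonexpansive mixed-integer self-map of $\mathbb R^n$ still satisfies

$$f(v+t\eta)=v+(t+1)\eta\qquad\text{for all } t\in p\mathbb N, \tag{1}$$

for some rational vectors $v,\eta$ and some integer $p\ge1$, and that (1) forces $\eta=\chi(f)$ (Theorem 3). Existence of the growth rate, with a bounded remainder, requires only a uniform Lipschitz bound on the iterates (Theorem 1). For Presburger maps, this bound implies that *every* orbit satisfies

$$f^{k+p}(x)=f^k(x)+p\chi(f) \tag{2}$$

for some $p\geq 1$ and all large $k$. For Presburger maps with bounded steps, we find the exact order of sensitivity to the initial condition at which (2) can fail (Theorem 2).

Integer variables appear in games whose moves are described by integer programs, in value iteration with a fixed number of decimals, and in timed Petri nets, whose fluid relaxations are dynamic programming equations [7]. The rounding cannot be neglected. It has the same order as the payoff of one turn, so it changes the growth rate. Moreover, when coordinates grow at different rates, their differences are unbounded, and the system does not reduce to a finite one.

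Both tameness and stability are needed. A general sup-norm nonexpansive map need not have a growth rate [15]. A general Presburger map can simulate a counter machine [17], and its long-term behaviour is undecidable already in dimension two [2]. Growth rates are known to exist for nonexpansive maps that are semialgebraic [18] or definable in an o-minimal structure [3], but no such structure contains $\mathbb Z$. Periodicity results are known for integer affine maps whose matrix generates a finite monoid [12]. Bounds on the effect of perturbations are known for piecewise constant subgradient flows [20]. These results use the special form of the map. Finally, (2) is specific to the lattice: over $\mathbb Q^n$, Bellman operators can simulate counter programs [1]; see also [21].

Our proof localizes the map at infinity along the cells of a hyperplane arrangement. This is an integer version of the limit operator used in [6] to define the spectral projector on half-lines. The induction on cells is in the spirit of the induced chains of Malyshev and Menshikov [11], and the use of scaling limits to prove recurrence goes back to Rybko and Stolyar [19] and to Dai [10]. The new step is to compare a scaling limit with its own dilates. A path that keeps turning gets out of phase with them, and stability forbids this.

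## 2. Stable maps and localization at infinity

Fix a norm $\|\cdot\|$ on $\mathbb R^n$. For a self-map $f$ of a nonempty set $D\subset\mathbb R^n$, put $\delta(x):=f(x)-x$. We call $f$ *stable* if, for some $K$,
$$\|f^k(x)-f^k(y)\|\le K(1+\|x-y\|)\qquad(x,y\in D,\ k\in\mathbb N).$$
We say that $f$ has *controlled steps* if for every $\beta$ there is $\beta'$ such that $\|\delta(x)\|\le\beta$ implies $\|\delta(f^k(x))\|\le\beta'$ for all $k$. This holds when $\delta$ is bounded. The *sensitivity* of $f$ is
$$\omega_f(\varepsilon):=\limsup_{k\to\infty}\frac1k\sup\{\|f^k(x)-f^k(y)\| : x,y\in D,\ \|x-y\|\le\varepsilon k\}.$$
A stable map has controlled steps and satisfies $\omega_f(\varepsilon)\le K\varepsilon$.

**Theorem 1.** *Let $f$ be a stable mixed-integer self-map of $D\subset\mathbb R^n$. Then $\chi(f)$ exists, and $f^k(x)-k\chi(f)$ is bounded for every $x\in D$.*

**Theorem 2.** *Let $f$ be a Presburger self-map of $D\subset\mathbb Z^n$. Assume that $f$ is stable or, more generally, that it has controlled steps and $\omega_f(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\to0$. Then $\chi(f)$ exists and is rational. For every $\beta$ there are integers $p,c\ge1$ such that (2) holds whenever $\|\delta(x)\|\le\beta$ and $k\ge c(1+\|x\|)$.*

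*One cannot replace $o(\sqrt\varepsilon)$ by $O(\sqrt\varepsilon)$, even when $D=\mathbb Z^2$ and $\delta$ is bounded.*

**Corollary 1.** *Given a formula for a map $f$ satisfying the assumptions of Theorem 2, and a point $x\in D$, one can compute a Presburger formula for $\{(k,f^k(x)):k\in\mathbb N\}$. In particular, one can decide whether the orbit meets a given Presburger set.*

*Proof.* Write $x_k=f^k(x)$. For each pair $(k_0,p)$ in turn, put $u=x_{k_0+p}-x_{k_0}$, and decide whether $f(x_j+tu)=x_{j+1}+tu$ for all $t\in\mathbb N$ and $k_0\le j<k_0+p$. This Presburger sentence holds exactly when $x_{k+p}=x_k+u$ for all $k\ge k_0$. By Theorem 2, the search ends. ∎

We use the following facts [22, 5]. Mixed-integer sets are the sets definable in $(\mathbb R,\mathbb Z,+,<)$, whose theory is decidable. Each of them is, effectively, a finite union of sets $Z+Q$, where $Z\subset\mathbb Z^m$ is a Boolean combination of linear inequalities and congruences, and $Q\subset[0,1)^m$ is a Boolean combination of rational half-spaces. In particular, a nonempty mixed-integer set contains a rational point.

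Let $\Lambda=M\mathbb Z^n$, with $M\ge1$ an integer, and let $(\ell_i)_{i\in I}$ be a finite family of nonzero integer linear forms. We say that $f$ is *regular* for these data if for every $\beta$ there is $R=R(\beta)\ge0$ with the following property.

> Let $x\in D$ with $\|\delta(x)\|\le\beta$, and let $u\in\Lambda$. Assume that for each $i$, either $\ell_i(u)=0$, or $\ell_i(x)$ and $\ell_i(x+u)$ are both $>R$ or both $<-R$. Then $x+u\in D$ and $\delta(x+u)=\delta(x)$.

**Lemma 1.** *Every mixed-integer self-map is regular for some data.*

*Proof.* Decompose the graph of $\delta$ as above. Membership of $(x,y)$ in this graph depends only on the fractional parts of $x$ and $y$, on the classes of $\lfloor x\rfloor$ and $\lfloor y\rfloor$ modulo some $M$, and on finitely many inequalities $\ell(\lfloor x\rfloor)+\ell'(\lfloor y\rfloor)\le c$. Take for $(\ell_i)$ the nonzero forms $\ell$ which occur. When $\|y\|\le\beta$ and $|\ell(x)|$ is large, the sign of $\ell(x)$ decides the inequality. So, for $R$ large, replacing $(x,\delta(x))$ by $(x+u,\delta(x))$ changes none of these data. ∎

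A *cell* $C$ is a nonempty set of all vectors at which the forms $\ell_i$ have prescribed signs $s_i\in\{-1,0,1\}$. Put $I_C:=\{i:s_i=0\}$ and
$$L_C:=\bigcap_{i\in I_C}\ker\ell_i,\qquad |x|_C:=\max_{i\in I_C}|\ell_i(x)|,\qquad d_C(x):=\min_{i\notin I_C}s_i\ell_i(x),$$
with $\max\emptyset=0$ and $\min\emptyset=+\infty$. The closure of $C$ is $\bar C=\{x\in L_C:d_C(x)\ge0\}$. Since the forms are integral, $\Lambda_C:=\Lambda\cap L_C$ is a full lattice in $L_C$, and we can choose $u_C\in C\cap\Lambda$.

The subspace $L:=\bigcap_{i\in I}\ker\ell_i$ is a cell. We take $u_L=0$ and write $|x|:=|x|_L$. There is a constant $\kappa$ such that $|x|\le\kappa\|x\|$, and such that every $x$ is congruent modulo $\Lambda_L$ to a vector of norm at most $\kappa(1+|x|)$. A regular map commutes with the translations of $\Lambda_L$.

Let $D_C$ be the set of $x$ such that $\delta(x+tu_C)$ is defined and constant for all large integers $t$. Denote this constant by $\delta_C(x)$, and put $f_C(x):=x+\delta_C(x)$. Thus $f_L=f$. We call $C$ *active* if $D_C\ne\emptyset$.

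**Lemma 2.** *Let $f$ be regular, with controlled steps, and let $C$ be a cell.*

(i) *If $d_C(x)>R(\beta)$, and one of $\delta(x)$, $\delta_C(x)$ is defined and has norm at most $\beta$, then both are defined and they are equal.*

(ii) *If $C$ is active, then $f_C$ is a self-map of $D_C$, regular for $\Lambda$ and $(\ell_i)_{i\in I_C}$, with controlled steps and $\omega_{f_C}\le\omega_f$. It is stable, or nonexpansive, if $f$ is. If $D\subset\mathbb Z^n$, then $D_C\subset\mathbb Z^n$.*

(iii) *If $C$ is active, $D=\mathbb R^n$ and $f$ is nonexpansive, then $D_C=\mathbb R^n$.*

*Proof.* For (i), apply regularity to the points $x$ and $x+tu_C$, in either order. It follows that $x\in D_C$ as soon as $\delta(x+tu_C)$ is defined and bounded for large $t$. This gives (iii), because $\delta$ is then Lipschitz.

If $x\in D_C$, then $f_C(x)+tu_C=f(x+tu_C)$ for large $t$, and $\delta$ is bounded on these points since the steps are controlled. So $f_C(x)\in D_C$. By induction, for fixed $x$ and $k$,
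$$f_C^k(x)=f^k(x+tu_C)-tu_C\qquad\text{for all large } t\in\mathbb N.$$
This transfers the metric properties from $f$ to $f_C$. If $x,u$ meet the sign conditions of regularity for $i\in I_C$, then $x+tu_C,u$ meet them for all $i\in I$ when $t$ is large. Hence $f_C$ is regular. The last assertion of (ii) holds because $u_C$ is integral. ∎

## 3. Scaling limits and ultimate periodicity

By Lemma 1, the next statement contains Theorem 1 and the positive part of Theorem 2.

**Proposition 1.** *Let $f$ be regular, with controlled steps and $\omega_f(\varepsilon)=o(\sqrt\varepsilon)$. Assume that $f$ is stable or that $D\subset\mathbb Z^n$. There is a vector $\eta$, and for every $\beta$ a constant $c$, such that*
$$\|f^k(x)-x-k\eta\|\le c(1+|x|)\qquad\text{if }\|\delta(x)\|\le\beta,\ k\in\mathbb N. \tag{3}$$
*If $D\subset\mathbb Z^n$, one can choose $c$ and an integer $p\ge1$, depending on $\beta$, so that moreover*
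$$f^{k+p}(x)=f^k(x)+p\eta\qquad\text{if }\|\delta(x)\|\le\beta,\ k\ge c(1+|x|). \tag{4}$$

*Proof.* We use induction on the number of forms. By Lemma 2, the statement holds for $f_C$, for every active cell $C\ne L$, with a vector $\eta_C$ and the seminorm $|\cdot|_C$. There is no such cell when $I=\emptyset$, so the argument below also starts the induction.

Let $X_\beta$ be the set of $x\in D$ such that $\|\delta(f^k(x))\|\le\beta$ for all $k$. It is invariant under $f$ and $\Lambda_L$. Since the steps are controlled, it suffices to prove (3) and (4) on each $X_\beta$.

*Step 1: following a cell.* We claim that there is $\gamma=\gamma(\beta)$ with the following property. If $x\in X_\beta$, $C\ne L$ and $d_C(x)>\gamma(1+|x|_C)$, then $C$ is active. If also $d_C(x+k\eta_C)>\gamma(1+|x|_C)$, then
$$f^k(x)=f_C^k(x),\qquad \|f^k(x)-x-k\eta_C\|\le\gamma(1+|x|_C). \tag{5}$$

Let $c$ serve in (3) for $\beta$ and for all the maps $f_C$ with $C\neq L$ active, and put $\gamma=R(\beta)+(1+\kappa)c$. Lemma 2(i) gives $x\in D_C$ and $\|\delta_C(x)\|\le\beta$. By concavity of $d_C$, we have $d_C(x+j\eta_C)>\gamma(1+|x|_C)$ for $0\le j\le k$. Then (3) for $f_C$ gives $d_C(f_C^j(x))>R(\beta)$. Lemma 2(i) now shows, by induction on $j$, that the two orbits agree up to time $k$. This proves (5).

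Call an active cell $C\ne L$ *outgoing* if $\eta_C\in\bar C$. Call $x\in X_\beta$ *captured* if $d_C(x)>\gamma(1+|x|_C)$ for some outgoing $C$. In that case $d_C(x+k\eta_C)\ge d_C(x)$, so the whole orbit of $x$ is an orbit of $f_C$.

*Step 2: scaling limits and their dilates.* Let $x_j\in X_\beta$ and $N_j\to\infty$, with $x_j/N_j$ bounded. By the Arzelà–Ascoli theorem, a subsequence of the functions $t\mapsto f^{\lfloor tN_j\rfloor}(x_j)/N_j$ converges locally uniformly to a Lipschitz path $\varphi:[0,\infty)\to\mathbb R^n$. We call $\varphi$ a *scaling limit*.

Step 1 passes to the limit as follows. If $C\ne L$ and $d_C(\varphi(t))>\gamma|\varphi(t)|_C$, then $C$ is active. If also $h\ge0$ and $d_C(\varphi(t)+h\eta_C)>\gamma|\varphi(t)|_C$, then
$$\|\varphi(t+h)-\varphi(t)-h\eta_C\|\le\gamma|\varphi(t)|_C. \tag{6}$$
In particular,
$$\varphi(t)\in C\ne L\quad\Longrightarrow\quad\varphi(t+h)=\varphi(t)+h\eta_C\ \text{ for all small } h\ge0. \tag{7}$$
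The rule (7) does not involve $\beta$. Two continuous paths which obey it and start at the same point coincide if one of them avoids $L$: a bounded maximal initial interval of agreement would be closed, and (7) would extend it.

Suppose that $\varphi$ avoids $L$, and fix $\lambda>0$. Let $C$ be the cell of $\varphi(0)$, and choose $u_j\in\Lambda_C$ with $u_j=(\lambda-1)N_j\varphi(0)+O(1)$. By regularity, $\delta(x_j+u_j)=\delta(x_j)$ for large $j$ in the subsequence, so $x_j+u_j\in X_{\beta'}$. These points have a scaling limit along a further subsequence of the same $N_j$, and it starts at $\lambda\varphi(0)$. Since cells are cones, the path $t\mapsto\lambda\varphi(t/\lambda)$ also obeys (7), and it avoids $L$. So it is this scaling limit.

The definition of $\omega_f$ therefore gives
$$\|\varphi(t)-\lambda\varphi(t/\lambda)\|\le t\,\omega_f(\varepsilon)\qquad\text{whenever }\varepsilon t>|\lambda-1|\,\|\varphi(0)\|.$$
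Taking $\lambda=t/s$, we get
$$\Big\|\frac{\varphi(s)}s-\frac{\varphi(t)}t\Big\|\le\omega_f\Big(2\|\varphi(0)\|\,\frac{s-t}{st}\Big)\qquad(0<t<s). \tag{8}$$

*Step 3: capture or return.* We claim that there is $T>0$ such that every $x\in X_\beta$ with $|x|\ge T$ has an iterate $f^k(x)$, with $k\le T|x|$, which is captured or satisfies $|f^k(x)|\le|x|/2$.

Otherwise there are points $x_j\in X_\beta$, with $N_j:=|x_j|\ge j$, having no such iterate for $k\le jN_j$. After translations in $\Lambda_L$, the sequence $x_j/N_j$ is bounded. Let $\varphi$ be a scaling limit. For all $t$,
$$r(t):=|\varphi(t)|\ge\tfrac12,\qquad d_C(\varphi(t))\le\gamma|\varphi(t)|_C\ \text{ for every outgoing } C. \tag{9}$$
Also $r(t)=O(t)$, because $\varphi$ is Lipschitz.

Let $t\to\infty$ along a sequence for which the vector $(\ell_i(\varphi(t))/r(t))_{i\in I}$ converges, and write $r=r(t)$. The limit has the form $(\ell_i(\xi))_{i\in I}$, with $|\xi|=1$. Let $C\ne L$ be the cell of $\xi$. Then
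$$|\varphi(t)|_C=o(r),\qquad d_C(\varphi(t))=(d_C(\xi)+o(1))\,r,\qquad d_C(\xi)>0.$$
So $C$ is active, and by (9) it is not outgoing.

Fix $\theta>0$ with $d_C(\xi+\theta\eta_C)>0$, and put $s=t+\theta r$. For large $t$ in the sequence, (6) applies and gives $\varphi(s)=\varphi(t)+\theta r\eta_C+o(r)$. Hence
$$\frac{\varphi(s)}s-\frac{\varphi(t)}t=\frac{\theta r}s\Big(\eta_C-\frac{\varphi(t)}t+o(1)\Big).$$
Since $r/(st)\to0$, the left side is $o(\sqrt{r/(st)})$ by (8). This is $o(r/s)$, because $r\ge1/2$ and $s=O(t)$. Therefore $\varphi(t)/t\to\eta_C$.

But $\ell_i(\varphi(t))/t=(r/t)(\ell_i(\xi)+o(1))$, with $r/t$ positive and bounded. So $\eta_C\in\bar C$, and $C$ is outgoing. This contradiction proves the claim.

*Step 4: conclusion.* Apply Step 3 repeatedly. Within $2T|x|$ steps, the orbit of $x\in X_\beta$ is captured or enters the set $\{y:|y|<T\}$. One step from this set leads to a point with $|y|<T+\kappa\beta$. So each visit is followed, within a bounded time, by capture or by another visit. Consequently there is $\rho$, independent of $x\in X_\beta$, such that
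$$|f^k(x)|\le\rho\qquad\text{for } 2T|x|\le k<k_1,$$
where $k_1\le\infty$ is the first time of capture.

Assume first that $D\subset\mathbb Z^n$. The integer points with $|y|\le\rho$ form finitely many classes modulo $\Lambda_L$, say $\nu$. Put $k_0=\lceil2T|x|\rceil$.

- If $k_1>k_0+\nu$, two of the points $f^k(x)$ with $k_0\le k\le k_0+\nu$ are congruent modulo $\Lambda_L$. From then on the increments are periodic, with period at most $\nu$.
- Otherwise the orbit is captured at a time $O(1+|x|)$, at a point $y$ with $|y|_C\le|y|=O(1+|x|)$, and (4) for $f_C$ applies.

In both cases, the increments are periodic after $O(1+|x|)$ steps, with a period in a finite set depending only on $\beta$. Their mean is the same vector $\eta$ for all orbits in $D$, because $\omega_f(\varepsilon)\to0$ implies $f^k(x)-f^k(y)=o(k)$. This proves (4). Since the increments have norm at most $\beta$, (3) follows.

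Assume now that $f$ is stable. It suffices to find one orbit with $x_k=k\eta+O(1)$. Indeed, stability then gives (3) for all $x$ with $\|x\|\le\kappa(1+|x|)$, and both sides of (3) are invariant under $\Lambda_L$.

Take any orbit $(x_k)$. If it is captured, the induction hypothesis applies. If not, $|x_k|$ is bounded, so each $x_j$ is congruent modulo $\Lambda_L$ to a point at bounded distance from $x_0$. By stability, the vectors $a_k:=x_k-x_0$ satisfy $\|a_{j+k}-a_j-a_k\|\le c'$ for some $c'$ and all $j,k$. Thus $\|a_{jk}-ja_k\|\le jc'$, and by symmetry
$$\|a_k/k-a_j/j\|\le c'/k+c'/j.$$
So $a_j/j$ has a limit $\eta$, and $\|a_k-k\eta\|\le c'$. ∎

The following example completes the proof of Theorem 2.

*Example 1.* Enumerate $\mathbb Z^2$ by starting at $0$ and running counterclockwise through each square $\|x\|_1=r$, for $r=1,2,\dots$, beginning at $(r,0)$. Let $f$ be the successor map. It is Presburger, $\delta$ is bounded, and $\|f^k(0)\|$ has order $\sqrt k$. So (2) fails.

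Write $x=r\,q(\alpha)$, where $q$ is the 4-periodic constant-speed parametrization of the unit square. One step adds $1/r$ to $\alpha$, and $r$ increases by one after each turn of $4r$ steps. Let $y=r'q(\alpha')$, with $\|x-y\|_1\le\varepsilon k$ and $\varepsilon\le1/4$.

If $r\le\sqrt\varepsilon\,k$, both $k$-th iterates have norm at most $2\sqrt\varepsilon\,k+O(\sqrt k)$. Otherwise $r'\ge r/2$, and both radii change by $O_\varepsilon(1)$ in $k$ steps. Then $f^k(x)=r\,q(\alpha+k/r)+O_\varepsilon(1)$, and likewise for $y$, so that
$$\|f^k(x)-f^k(y)\|=O\big(\|x-y\|+k|r-r'|/r'\big)+O_\varepsilon(1)=O(\sqrt\varepsilon\,k)+O_\varepsilon(1).$$
Hence $\omega_f(\varepsilon)=O(\sqrt\varepsilon)$.

## 4. Sampled half-lines and computation of the growth rate

**Theorem 3.** *Let $f$ be a mixed-integer self-map of $\mathbb R^n$ which is nonexpansive in some norm.*

(i) *There are rational vectors $v,\eta$ and an integer $p\ge1$ satisfying (1).*

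(ii) *If $v,\eta\in\mathbb R^n$ satisfy $f(v+t\eta)=v+(t+1)\eta$ for arbitrarily large real numbers $t$, then $\eta=\chi(f)$.*

(iii) *For some $p\geq 1$, some orbit satisfies (2) for all $k\ge0$. If the norm is polyhedral, then $f^k(x)-k\chi(f)$ is asymptotically periodic for every $x$.*

When $f$ is polyhedral, $t\mapsto f(v+t\eta)$ is ultimately affine, so (i) gives back Kohlberg's theorem for rational data. In general the points in (1) do not form an orbit, so (ii) needs a proof. It rests on two lemmas.

**Lemma 3.** *Let $f$ be regular and stable.*

(a) *The cell $C$ containing $\chi(f)$ is active, and every orbit of $f$ is ultimately an orbit of $f_C$. Hence $\chi(f_C)=\chi(f)$.*

(b) *If $C$ is an active cell and $\chi(f_C)\in\bar C$, then $\chi(f)=\chi(f_C)$.*

*Proof.* We may assume $C\ne L$. In (a), $d_C(f^k(x))\to\infty$, and Lemma 2(i) applies. In (b), $d_C$ is bounded below along an orbit of $f_C$, by Proposition 1. Translate this orbit by a large multiple of $u_C$. By Lemma 2(i), it becomes an orbit of $f$. ∎

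A regular map commutes only with a lattice of translations in $L$. The next lemma shows that, if it is nonexpansive, its growth rate behaves as if it commuted with all of them. The proof uses horofunctions, as in [13].

**Lemma 4.** *Let $g$ be a regular nonexpansive self-map of $\mathbb R^n$. Then $\chi(g+w)=\chi(g)+w$ for all $w\in L$.*

*Proof.* The map $g+w$ is nonexpansive and regular for the same data, and $(g+w)_C=g_C+w$. Put $\eta=\chi(g)$ and $\eta'=\chi(g+w)$. We use induction on the number of forms.

Suppose that $\eta$ lies in a cell $C\ne L$. By Lemmas 2 and 3(a) and the induction hypothesis, $\chi(g_C+w)=\eta+w$. This vector lies in $C$, so $\eta'=\eta+w$ by Lemma 3(b). The case $\eta'\notin L$ is symmetric.

It remains to treat $\eta,\eta'\in L$, and we may assume $L\ne\{0\}$. Let $u\in L$ be a point at which the restriction of the norm to $L$ is differentiable, with derivative $\pi$. Choose $u_j\in\Lambda_L$ with $u_j=ju+O(1)$. Along a subsequence, the functions $z\mapsto\|z+u_j\|-\|u_j\|$ converge pointwise to a convex 1-Lipschitz function $h$ on $\mathbb R^n$.

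For $z\in L$, the number $\|z+u_j\|-\|u_j\|$ lies between the values at $z$ of subgradients of the restricted norm at $u_j/j$ and at $(u_j+z)/j$. These subgradients tend to $\pi$, so $h=\pi$ on $L$. For any $z\in\mathbb R^n$, the function $t\mapsto h(z+tw)-t\pi(w)$ is then convex and bounded, hence constant. Thus $h(z+w)=h(z)+\pi(w)$.

Since $g$ commutes with the translation by $u_j$, we have $\|g(y)-g(x)+u_j\|\le\|y-x+u_j\|$. Therefore
$$h(g(y)+w-g(x))\le h(y-x)+\pi(w).$$
Iterate this along an orbit of $g+w$ and an orbit of $g$, and divide by the number of steps. We obtain $\pi(z)\le0$, where $z:=\eta'-\eta-w\in L$. Hence $\|u\|=\pi(u)\le\|u-z\|$. Points of differentiability are dense in $L$, so we may let $u\to z$. This gives $z=0$. ∎

*Proof of Theorem 3.* For each cell $C$, consider the set
$$E_C:=\{(v,\eta)\in D_C\times C:\ f_C(v)=v+\eta\}.$$
It is mixed-integer, since $u_C$ is a fixed integer vector.

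If $(v,\eta)\in E_C$, then $f_C-\eta$ has a fixed point, so its growth rate is zero. As $\eta\in L_C$, Lemma 4 applied to $f_C-\eta$ gives $\chi(f_C)=\eta$. Then $\eta=\chi(f)$ by Lemma 3(b).

Under the assumption of (ii), let $C$ be the cell of $\eta$. By Lemma 2(i), $(v+t\eta,\eta)\in E_C$ for a suitable large $t$. This proves (ii).

Now put $\eta=\chi(f)$, and let $C$ be its cell. By Lemmas 3(a) and 4, $f_C-\eta$ has growth rate zero, so its orbits are bounded by Proposition 1. A nonexpansive self-map of $\mathbb R^n$ with a bounded orbit $(y_k)$ has a fixed point: apply Brouwer's theorem to the invariant compact convex set $\{y:\limsup_k\|y-y_k\|\le r\}$, with $r$ large. So $E_C$ is nonempty. It contains a rational point, which has the form $(v,\eta)$ by the above.

Choose $p$ with $p\eta\in\Lambda$. Then $f_C$ commutes with the translation by $p\eta\in\Lambda_C$, so (1) holds for $f_C$. After adding to $v$ a large multiple of $p\eta$, it holds for $f$, by Lemma 2(i). This proves (i).

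Finally, $G:=f_C^p-p\eta$ is nonexpansive and satisfies $G^k=f_C^{pk}-kp\eta$. Its orbits are therefore bounded, and it has a fixed point. The $f_C$-orbit of this point satisfies (2) for all $k$, and its translate by a large multiple of $p\eta$ is an orbit of $f$. In a polyhedral norm, every bounded orbit of a nonexpansive map converges to a periodic orbit [16, Ch. 4]. Applying this to $G$, and using Lemma 3(a), we get (iii). ∎

The proof shows that the following procedure terminates and is correct. It does not need to know the norm.

**Algorithm 1** (Sampled half-line). *Input:* a formula for a nonexpansive mixed-integer self-map $f$ of $\mathbb R^n$. *Output:* a triple $(v,\eta,p)$ satisfying (1), so that $\eta=\chi(f)$.

1. Compute $\Lambda$ and the forms $\ell_i$ of Lemma 1 by quantifier elimination.
2. Find a cell $C$ for which $E_C$ is nonempty, and a rational point $(v,\eta)\in E_C$.
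3. Choose $p\ge1$ with $p\eta\in\Lambda$.
4. While the decidable sentence (1) is false, replace $v$ by $v+p\eta$.

*Example 2.* Stability cannot replace nonexpansiveness in Theorem 3, as a construction of Boshernitzan [4] shows. Let $H(x)=2^{\lfloor x\rfloor}(1+x-\lfloor x\rfloor)$ and $f(x)=H^{-1}(3H(x))$, for $x\in\mathbb R$. This map commutes with integer translations and has two rational affine pieces on $[0,1)$, so it is mixed-integer. Since $f^k(x)=x+k\log_23+O(1)$ uniformly, it is stable, and its growth rate is irrational.

Rational coefficients are needed in Theorem 2. For irrational $\alpha\in(0,1)$, the map $x\mapsto(x_1+1,\,x_2,\,\lfloor\alpha x_1+(1-\alpha)x_2\rfloor)$ is sup-norm nonexpansive on $\mathbb Z^3$, and its increments are not ultimately periodic.

## 5. Petri nets and stochastic games with integer variables

**Corollary 2.** *Let $f$ be an order-preserving Presburger self-map of $\mathbb Z^n$. Assume that $f(x+e)=f(x)+e$ for all $x$, where $e\in\mathbb Z^n$ has positive entries. Then $\chi(f)$ exists, is rational and computable, and every orbit satisfies (2) for some $p$ and all large $k$.*

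*Proof.* Let $m=\|x-y\|_\infty$. The inequalities $y-me\le x\le y+me$ are preserved by $f^k$. So $f$ is stable, and Theorem 2 and Corollary 1 apply. ∎

Such a map need not be nonexpansive. The corollary covers the recurrences
$$z_i(k)=\min_{a\in A_i}\Big\lfloor c_i^a+\sum_j\sum_{s=1}^S Q_{ij}^{as}\,z_j(k-s)\Big\rfloor,$$
with finite sets $A_i$, rational data, $Q\ge0$, and $\sum_{j,s}Q_{ij}^{as}e_j=e_i$ for all $i,a$. Recurrences of this kind count firings in timed Petri nets with multipliers and fixed routing proportions. Their relaxation without floors is studied in [7]. No connectivity or boundedness of the net is required here.

Consider next a perfect-information stochastic game with states $1,\dots,n$ and dynamic programming operator
$$f_i(x)=\inf_{a\in A_i}\ \sup_{b\in B_i^a}\ (r_i^{ab}+P_i^{ab}x),$$
where the $P_i^{ab}$ are stochastic row vectors. The nonempty action sets may be infinite, and the payments unbounded.

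**Corollary 3.** *Assume that for each $i$ the tuples $(a,b,r_i^{ab},P_i^{ab})$ form a mixed-integer set, that $P_i^{ab}$ takes finitely many values, and that $f(0)$ is finite. Then the value in horizon $k$ satisfies $f^k(0)=k\chi(f)+w_k+o(1)$, where $(w_k)$ is periodic and $\chi(f)$ is rational and computable.*

*Proof.* The map $f$ is finite and sup-norm nonexpansive. It is mixed-integer, because infima and suprema are first-order operations and only finitely many linear forms $P_i^{ab}x$ occur. Apply Theorem 3 and Algorithm 1. ∎

We end with the finite games of [6], with rational data and with rounding:
$$f_i(x)=\min_{a\in A_i}\ \max_{b\in B_i^a}\ \lfloor r_i^{ab}+P_i^{ab}x\rfloor,\qquad x\in\mathbb Z^n. \tag{10}$$
We call $\chi(f)$ the mean payoff. A stationary strategy $\sigma$ of the minimizer selects one $a$ for each $i$. A stationary strategy $\tau$ of the maximizer selects one $b$ for each $(i,a)$. Fixing either gives an operator $f^{(\sigma)}\ge f$ or $f_{(\tau)}\le f$.

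**Theorem 4.** *Let $f$ be given by (10), with finite action sets and rational data.*

(i) *Every orbit satisfies (2) for some $p$ and all large $k$.*

(ii) *There are stationary strategies $\sigma,\tau$ with $\chi(f^{(\sigma)})=\chi(f)=\chi(f_{(\tau)})$.*

(iii) *The bit size of $\chi(f)$ is polynomial in that of the data. Deciding whether $\chi_i(f)$ is at least a given rational number is in NP ∩ coNP.*

Assertion (iii) is the analogue of Condon's bound [8] for games without rounding.

*Proof.* Assertion (i) is Corollary 2 with $e=\mathbf 1$.

Let $h:\mathbb Z^n\to\mathbb Z$ be an order-preserving Presburger function with $h(x+\mathbf1)=h(x)+1$. Define its McShane-type extension
$$\tilde h(x):=\inf_{\theta\in\mathbb R}\big(\theta+h(\lceil x-\theta\mathbf1\rceil)\big)=\min_j\big(x_j+h(\lceil x-x_j\mathbf1\rceil)\big).$$
The two expressions agree because the function of $\theta$ is 1-periodic, right-continuous, and increasing between consecutive points of $\bigcup_j(x_j+\mathbb Z)$. The first shows that $\tilde h$ is order-preserving and commutes with the addition of constants, so it is sup-norm nonexpansive. The second shows that $\tilde h$ is mixed-integer and extends $h$. The operation $h\mapsto\tilde h$ commutes with finite minima.

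Apply it to each coordinate of $f$ and of $f^{(\sigma)}$. Growth rates are unchanged. Take $(v,\eta,p)$ satisfying (1) for $\tilde f$. For each $t\in p\mathbb N$, some $\sigma$ attains all the minima over $a$ at the point $v+t\eta$. One strategy does so for infinitely many $t$, and Theorem 3(ii) gives $\chi(f^{(\sigma)})=\eta=\chi(f)$. The same argument applies to $x\mapsto-f(-x)$, whose $i$-th coordinate is the minimum, over the choices of $\tau$ at state $i$, of $-(f_{(\tau)})_i(-x)$. This proves (ii).

For (iii), write $\tilde f_i=\min_{j,a}\max_bF_{ij}^{ab}$, where
$$F_{ij}^{ab}(x):=x_j+\big\lfloor r_i^{ab}+P_i^{ab}\lceil x-x_j\mathbf1\rceil\big\rfloor.$$
Let $\eta$ be rational, and choose $p$ so that $p\eta$ and all the numbers $pP_i^{ab}\eta$ are integral. Then $F_{ij}^{ab}(v+t\eta)=F_{ij}^{ab}(v)+tP_i^{ab}\eta$ for $t\in p\mathbb N$. So $\tilde f(v+t\eta)=v+(t+1)\eta$ holds for all large $t\in p\mathbb N$ if and only if
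$$(\eta_i,\ v_i+\eta_i)=\min_{j,a}\max_b\big(P_i^{ab}\eta,\ F_{ij}^{ab}(v)\big)\qquad(1\le i\le n), \tag{11}$$
where pairs are ordered lexicographically. By Theorem 3, (11) has a rational solution, and every rational solution satisfies $\eta=\chi(f)$. A solution can be checked in polynomial time.

It remains to find a short solution. Fix any solution, and record the signs of all pairwise differences among the numbers $\eta_i,P_i^{ab}\eta$, and among the numbers $v_i+\eta_i,F_{ij}^{ab}(v)$. Every pair $(v,\eta)$ with the same signs solves (11). With one integer variable for each floor and ceiling, these sign conditions form a feasible mixed-integer linear system of polynomial size.

Give its strict inequalities a common slack, at most $1$, and maximize this slack. A feasible rational mixed-integer linear program with bounded objective has an optimal solution of polynomial size [9, §4.8]. The optimal slack is positive, so we obtain a solution of (11) of polynomial size. It certifies the whole vector $\chi(f)$, and hence either answer to the threshold question. ∎

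*Example 3.* Consider the tug of war with rounding,
$$f_i(x)=\Big\lfloor\tfrac12\Big(\max_{j:\,i\to j}(r_{ij}+x_j)+\min_{j:\,i\to j}(r_{ij}+x_j)\Big)\Big\rfloor.$$
On nodes $1,2,3$, take the complete graph of [6, Example 1], whose rows of weights are $(1,2,7)$, $(3,3,4)$ and $(8,5,1)$. Add a node $4$ with a loop of weight $5$, and a node $5$ with arcs of weight $0$ to nodes $1$ and $4$. Without rounding, the mean payoff is $(17/4,\,17/4,\,17/4,\,5,\,37/8)$. With rounding,
$$f^k(0)=\big(4k,\ 4k-1,\ 4k,\ 5k,\ \lfloor9(k-1)/2\rfloor\big)\qquad(k\ge1),$$
so $\eta=\chi(f)=(4,4,4,5,9/2)$.

The last coordinate of $\tilde f$ has the form $x_1+\psi(x_4-x_1)$, with $\psi(m)=\lfloor m/2\rfloor$ for $m\in\mathbb Z$. It is not ultimately affine along any half-line of direction $\eta$, so $\tilde f$ has no invariant half-line. Nevertheless (1) holds for $\tilde f$, with $v=(0,-1,0,0,-9/2)$ and $p=2$.
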